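# Robust Planning in Perturbed Low-rank MDPs without an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features and factors of a low-rank Markov decision process (MDP) are perturbed, known guarantees contain an error term that no amount of data or computation removes. We show that with finitely many actions this term can be eliminated, up to a sharp threshold. Suppose every admissible transition distribution lies within $\ell_1$ distance $\zeta$ of a rank-$d$ model, and one-step robust backups can be sampled. For any fixed $\zeta<1$ and number of actions, we compute an $\varepsilon$-optimal robust policy in time polynomial in $d$, the horizon and $1/\varepsilon$, independently of the number of states. At $\zeta=1$, exponentially many queries are necessary. The same threshold governs the sample complexity of misspecified linear MDPs with unknown factors, both for planning with a simulator and for learning the best policy in a class online.

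## 1 Introduction

Reinforcement learning (RL) agents are often trained on one model of the world and deployed in another. Robust MDPs account for this by scoring a policy on its worst case over an ambiguity set of dynamics [2, 3]. Classical solvers enumerate the states, which rules out large problems.

Low-rank structure is a standard remedy. If transitions factor as $\langle\phi(s,a),\mu(s')\rangle$, with features $\phi$ and factors $\mu$ in $\mathbb R^d$, complexity depends on $d$ rather than on the number of states [5]. In practice neither $\phi$ nor $\mu$ is exact.

Hu, Ma, Dai and Li [1] therefore asked for a provable and efficient algorithm that is robust to perturbations of both. Their algorithm optimizes a relaxed objective, and its suboptimality bound retains a term that grows with the radii, the horizon $H$ and $\sqrt d$. They leave asymptotically accurate algorithms open. A similar floor appears without an adversary: for linear MDPs misspecified by $\zeta$, the guarantee of [5] loses about $\zeta dH^2$ per episode. This raises the question:

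> *How large a perturbation of a low-rank model still allows the **true** problem to be solved to **arbitrary accuracy** at polynomial cost?*

The answer is any $\ell_1$ radius $\zeta<1$, that is, any total variation radius below $1/2$. The threshold does not depend on $d$ or $H$. With $A$ actions, our results are as follows.

- **Robust planning.** Given the nominal model and sampled one-step backups, the L²C algorithm finds an $\varepsilon$-optimal robust policy in polynomial time for fixed $A$ and $\zeta<1$ (Theorem 2).
- **Sharpness.** For long horizons, the exponent of $H/\varepsilon$ must be at least $\log A/\log(1/\zeta)$. L²C matches this up to a constant factor for each fixed $\zeta$. At $\zeta=1$, $A^{\Omega(H)}$ queries are needed, even in rank two (Theorem 1).
- **Unknown factors.** With only approximate features, polynomially many simulator queries suffice for every fixed $\zeta<1$ (Theorem 3). Without a simulator, polynomially many episodes suffice to compete with any finite policy class (Theorem 4). Neither guarantee has an additive term in $\zeta$.

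The policies of Theorems 2 and 3 sample a small tree each time they act. Theorems 3 and 4 bound samples, not running time.

### 1.1 Related Work

**Robust RL with function approximation.** Existing results assume a restrictive contraction condition [14], fixed simplex features with uncertain factors [12, 13], or closure under the robust Bellman operator [15]. The closest work is [1], which perturbs features and factors together. We study the state-action rectangular Bellman recursion, which is their starting point before relaxation. Coupled adversaries lead to NP-hard problems in general [4].

**Misspecified linear MDPs.** The guarantees of [5, 6, 7] have error floors, and [8] avoids one by assuming a large action gap. When only value functions are approximately linear, a floor amplified by $\sqrt d$ is unavoidable [9, 10, 11]. The same holds for entrywise approximation of the kernel [9]. Those hypotheses are weaker than $\ell_1$ approximation. To our knowledge, no earlier result for the $\ell_1$ model reaches arbitrary accuracy at fixed $\zeta>0$ with cost polynomial in $H$ and independent of the number of states.

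**Lookahead and exploration.** Sparse sampling [16] is independent of the number of states but exponential in the horizon. See [19] for robust tree search and [20] for lookahead with linear approximation under discounting. Our sampling schedule adapts the multilevel fixed-point method of Beck et al. [17], which builds on multilevel Monte Carlo [18]. Their contraction comes from a discount factor. Our new ingredient is a separate low-rank correction at every depth, which makes $\zeta$ play that role.

Theorems 3 and 4 use elimination [21, 23] and a variant of the coverability argument of [22]. The multi-step value representation in Theorem 4 resembles that of [24], and its forgetting argument is in the spirit of belief contraction [25].

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$. We write $x\wedge y=\min(x,y)$, set $\operatorname{sgn}(0)=1$, and let $\operatorname{clip}$ be the projection onto $[0,H]$. For a signed or vector-valued measure $p$, let $pV=\sum_sp(s)V(s)$. Constants in $O(\cdot)$ are absolute, and $\widetilde O$ also hides logarithms.

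**Robust MDPs.** The state space $\mathcal S$ is finite but arbitrarily large, and there are $A\ge2$ actions. Each $(h,s,a)$ has a nonempty ambiguity set $\mathcal U_h(s,a)$ of pairs $(r,p)$, where $r\in[0,1]$ and $p$ is a distribution on $\mathcal S$. The robust Bellman operator is
$$[\mathcal B_hV](s,a)=\inf_{(r,p)\in\mathcal U_h(s,a)}(r+pV).$$
With zero values at step $H+1$, the optimal robust values satisfy $Q_h^*=\mathcal B_hV^*_{h+1}$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. The robust value of a Markov policy satisfies $V_h^\pi(s)=\sum_a\pi_h(a|s)[\mathcal B_hV^\pi_{h+1}](s,a)$ [2, 3]. Singleton sets give an ordinary MDP.

**Low-rank models.** A nominal model consists of features $\phi_h(s,a)\in\mathbb R^d$ and factors $\mu_h(s')\in\mathbb R^d$, with the usual normalization
$$\|\phi_h(s,a)\|\le1,\qquad\|\mu_hV\|\le\sqrt d\,\|V\|_\infty .$$
The measure $\langle\phi_h(s,a),\mu_h(\cdot)\rangle$ may be signed. Features can always be evaluated.

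A *factor sampler* returns a random pair $(m,s')$ with $\|m\|\le\Lambda$ and $\mathbb E[mV(s')]=\mu_hV$ for all $V$. We take $\Lambda\ge1$. Importance sampling with $s'$ drawn proportionally to $\|\mu_h(s')\|$ gives $\Lambda\le d^{3/2}$.

## 3 Robust MDPs around a Low-rank Model

### 3.1 The Challenges of Perturbed Representations

Under a general perturbation, $Q_h^*$ is not a function of the features. Two pairs with identical features can have different values, so a planner must examine the state in front of it. Examining all $H$ remaining steps takes exponential time. We will show that logarithmic depth suffices.

### 3.2 The Perturbed Low-rank Model

**Assumption 1 (perturbation radius).** For all $h,s,a$ and $(r,p)\in\mathcal U_h(s,a)$,
$$\|p-\langle\phi_h(s,a),\mu_h(\cdot)\rangle\|_1\le\zeta .$$

The perturbed kernels may have full rank, and the rewards need not be linear. A planner also needs a way to evaluate a single backup.

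**Assumption 2 (sampled backups).** At each $(h,s,a)$ we can sample a pair $(\psi,s')$, where $\psi$ is a vector with $\|\psi\|\le1$. We can also evaluate a functional $F=F_{h,s,a}$ on bounded vector-valued functions on $[0,H]$, such that for every $V:\mathcal S\to[0,H]$,
$$[\mathcal B_hV](s,a)=F(M_V),\qquad M_V(c):=\mathbb E\big[\psi\,(V(s')\wedge c)\big].$$
For some $K\ge1$, $|F(M)-F(M')|\le K\sup_c\|M(c)-M'(c)\|$.

**Example 1 (scenario sets).** Let $\mathcal U_h(s,a)=\{(r_h^b(s,a),P_h^b(\cdot|s,a)):b\in[B]\}$, with a simulator for each scenario. Each scenario may perturb features and factors in any way allowed by Assumption 1. Draw $b$ uniformly, draw $s'\sim P_h^b(\cdot|s,a)$, and set $\psi=e_b$. Then $F(M)=\min_b\,(r^b_h(s,a)+B\,M(H)_b)$ and $K=B$. The case $B=1$ contains the misspecified linear MDPs of [5].

**Example 2 (continuous feature and factor perturbations).** Suppose the nominal model is an MDP with a simulator and a factor sampler. The adversary first replaces $\phi$ by $\phi+\eta$, with reward $r(\eta)$. Here $\eta$ ranges over a set on which $\|\eta\|\le R_\phi$ and $p_\eta=\langle\phi+\eta,\mu\rangle$ is a distribution. It then replaces each $\mu(s')$ by $(1+\xi(s'))\mu(s')$ with $|\xi(s')|\le R_\mu$, keeping total mass one.

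Assumption 1 holds with $\zeta=R_\phi\Lambda+R_\mu$. If $\zeta<1$, Assumption 2 holds with $K=6$ (Appendix A.1).

### 3.3 Rationale of the Threshold $\zeta=1$

Although $\mathcal B_h$ is nonlinear, its increments are nearly linear.

**Lemma 1.** Under Assumption 1, for all $V,V'$,
$$\big\|\mathcal B_hV-\mathcal B_hV'-\langle\phi_h,\mu_h(V-V')\rangle\big\|_\infty\le\zeta\|V-V'\|_\infty .$$

*Proof.* For each $(r,p)$, the quantities $r+pV$ and $r+pV'+\langle\phi_h,\mu_h(V-V')\rangle$ differ by at most the right side. Take infima. ∎

Suppose we can evaluate a function $V'$ that is within $\delta$ of $V^*_{h+1}$. One backup of $V'$, plus one linear correction shared by all states, is then within $\zeta\delta$ of $Q_h^*$. Repeating this to depth $k$ leaves error $H\zeta^k$. The next result shows that a search of roughly this depth is necessary.

**Theorem 1 (Lower bound).** Let $\zeta\in(0,1]$ and let $k$ be an integer with $1\le k\le H/2$. There are a known rank-two nominal MDP and a family of rank-two MDPs satisfying Assumption 1 with the following property. Any planner that makes at most $A^k/8$ simulator queries before its first action has expected suboptimality at least $H\zeta^k/8$ on some member. The queries may be made at arbitrary states.

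Hence, for $H\ge2$ and $\zeta<1$, reaching accuracy $\varepsilon<H\zeta/8$ takes at least
$$\frac1{8A}\min\Big\{A^{H/2},\ \big(H/(8\varepsilon)\big)^{\log A/\log(1/\zeta)}\Big\}\tag{1}$$
queries. At $\zeta=1$, any accuracy below $H/8$ takes more than $A^{\lfloor H/2\rfloor}/8$ queries. The proof is in Appendix A.2.

## 4 L²C: Lookahead with Low-rank Corrections

From now on $0<\zeta<1$. Define
$$\Gamma=\frac{2AK}{1-\zeta},\qquad\kappa=1+\frac{\log\Gamma}{\log(1/\zeta)} .$$
We may assume $\zeta\ge1/(2AK)$, since raising $\zeta$ to this value changes $\Gamma$ and $\kappa$ by constant factors.

### 4.1 Algorithm Design

Given an accuracy $\alpha\in(0,1/2]$, set
$$\theta=\sqrt\zeta,\quad\lambda=\frac{\theta-\zeta}{6K},\quad\delta_j=H\theta^j,\quad k=\Big\lceil\frac{\log(H^2/\alpha)}{\log(1/\theta)}\Big\rceil,\quad n=\Big\lceil\frac{256AK^2}{\lambda^2\theta^4}\Big\rceil .$$
The estimator below uses an array of *corrections* $w=(w_{h,j})_{h\in[H],j\in[k]}$ in $\mathbb R^d$.

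> **Algorithm 1: the random estimate $X_h^j(s)$, for $0\le j\le k$**
>
> 1. If $j=0$ or $h=H+1$, return $0$.
> 2. For each action $a$ and each $i=1,\dots,j-1$, draw $n^{j-i}$ independent pairs $(\psi,s')$ at $(h,s,a)$. For each pair, make fresh calls to $X^i_{h+1}(s')$ and $X^{i-1}_{h+1}(s')$. Let $\widehat D_{a,i}(c)$ be the average over these pairs of
> $$\psi\,\big(X_{h+1}^i(s')\wedge c-X_{h+1}^{i-1}(s')\wedge c\big).$$
> 3. Set $Y_h^j(s,a)=F_{h,s,a}\big(\sum_{i<j}\widehat D_{a,i}\big)+\langle\phi_h(s,a),w_{h,j}\rangle$.
> 4. Return $\operatorname{clip}\max_aY_h^j(s,a)$.

Write $v_h^j(s)=\mathbb EX_h^j(s)$. This function depends only on the corrections at steps $h$ and later. We call $w$ *admissible* if
$$\|w_{h,j}-\mu_h(v_{h+1}^k-v_{h+1}^{j-1})\|\le\lambda\delta_k\qquad\text{for all }h,j.\tag{2}$$
Condition (2) refers to the means of the estimators themselves, so the corrections also compensate for bias introduced deeper in the tree.

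> **Algorithm 2: L²C**
>
> *Preprocessing.* For $h=H,\dots,1$ and each $j\in[k]$, set $w_{h,j}$ to the average of $N$ independent copies of $m\,(X^k_{h+1}(s')-X^{j-1}_{h+1}(s'))$, with $(m,s')$ drawn from the factor sampler.
>
> *Acting.* At $(h,s)$, run Algorithm 1 afresh with $j=k$, and play an action maximizing $Y_h^k(s,a)$.

### 4.2 Computational Considerations

We count a sampler call, an evaluation of $\phi$ or $F$, or a vector operation as one operation. Evaluating $F$ takes linear time in Example 1. In Example 2 it is a convex program in $d$ variables, provided $r$ and its domain are convex.

**Lemma 2.** One call to $X_h^k(s)$ takes $\Gamma^{O(1)}(H/\alpha)^{O(\kappa)}$ operations.

### 4.3 Generalization to Unknown Factors

The states sampled by Algorithm 1 do not depend on $w$. One tree therefore evaluates all arrays $w$ at once. When the factors are unknown, we keep a finite set of candidate arrays and discard those that violate the Bellman equation at visited states (Appendix C). Without a simulator, we replace trees by short trajectory segments and test the equation on average (Appendix D).

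## 5 Theoretical Analysis

Throughout, $\varepsilon\in(0,1/2]$ and Assumption 1 holds with a known $\zeta<1$.

**Theorem 2 (Robust planning).** Suppose Assumption 2 holds and a factor sampler is available. For suitable $\alpha$ and $N$, L²C returns a randomized Markov policy $\pi$ with
$$\mathbb E\,\|V_1^*-V_1^\pi\|_\infty\le\varepsilon .$$
Preprocessing takes $\Lambda^2\Gamma^{O(1)}(H/\varepsilon)^{O(\kappa)}$ operations, and each action takes $\Gamma^{O(1)}(H/\varepsilon)^{O(\kappa)}$.

By (1), the exponent is optimal up to a constant factor whenever $K$, $1/\zeta$ and $1/(1-\zeta)$ are at most polynomial in $A$.

**Theorem 3 (Unknown factors).** Consider a scenario set, so that $K=B$, with unknown factors. There is a planner whose induced policy satisfies $\|V_1^*-V_1^\pi\|_\infty\le\varepsilon$ and which uses
$$\widetilde O(d^2)\,\Gamma^{O(1)}(H/\varepsilon)^{O(\kappa)}$$
simulator queries per action. It queries only the current state and states returned by earlier queries.

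**Theorem 4 (No simulator).** Consider an ordinary MDP with unknown factors, accessed only through episodes from an initial distribution $\rho$. For any finite class $\Pi$ of deterministic Markov policies, there is an algorithm that uses
$$(dH/\varepsilon)^{O(\log^2(2A)/(1-\zeta)^2)}\log(2|\Pi|)$$
episodes and returns $\widehat\pi\in\Pi$ with $\mathbb E[\rho V_1^{\widehat\pi}]\ge\max_{\pi\in\Pi}\rho V_1^\pi-\varepsilon$.

The threshold in Theorem 4 is also sharp. At $\zeta=1$, the features $\phi\equiv0$ admit every MDP. This includes an $A$-ary tree with one hidden rewarding leaf, with $\Pi$ the set of action sequences.

**Proof sketch.** The argument has three steps.

*Step 1: Contraction survives sampling.* By Lemma 1, consecutive levels of the estimator are geometrically close. Their differences therefore need few samples.

**Lemma 3.** Under Assumption 2, if $w$ is admissible, then for all $h$ and $s$,
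$$\mathbb E\max_a|Y_h^k(s,a)-Q_h^*(s,a)|\le\alpha\quad\text{and}\quad|v_h^k(s)-V_h^*(s)|\le\alpha .$$

*Step 2: Exploration is bounded.* Up to a small remainder, one measure of polynomial mass dominates the state distributions of all policies. This limits how often a new error can be discovered.

**Lemma 4.** Consider a scenario set, a starting distribution at step $h_0$, and a step $h\ge h_0$. Let $\beta\in(0,1)$, $L\ge1$, $\ell=\lceil\log(1/\beta)/\log(1/\zeta)\rceil$ and
$$T=T(\beta,L):=\lceil4d(AB)^\ell L/\beta^2\rceil .$$
Let $\rho^1,\dots,\rho^T$ be the laws of $s_h$ under any Markov rules for choosing $(a,b)$. If $f_t:\mathcal S\to[0,1]$ satisfy $\sum_{\tau<t}\rho^\tau f_t\le L$ for all $t$, then $\frac1T\sum_t\rho^tf_t\le3\beta$.

*Step 3: Undetected errors decay.* Without resets we can measure only averages. An error that is uncorrelated with all halfspaces in feature space must shrink when propagated backward.

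**Lemma 5.** In an ordinary MDP, let $x=(s,a)$ have any distribution at step $h$, and let $s'\sim P_h(\cdot|x)$. Let $|V|\le R$, $Q=P_hV$ and $\gamma=(1-\zeta)/2$. If $|\mathbb E[\operatorname{sgn}\langle\phi_h(x),u\rangle\,Q(x)]|\le\omega$ for all $u\in\mathbb R^d$, then
$$(1+\gamma)\,\mathbb EQ(x)^2\le\mathbb EV(s')^2+2\gamma R\omega .$$

Step 1 gives Theorem 2. Steps 1 and 2 give Theorem 3, and Steps 2 and 3 give Theorem 4. Complete proofs are in Appendices B–D.

## 6 Conclusion

With finitely many actions, a perturbation of $\ell_1$ radius below one determines how far a planner must look ahead. It does not limit the accuracy that the planner can reach.

It remains open whether the procedures of Theorems 3 and 4 can be made computationally efficient, and whether the exponent in Theorem 4 can be reduced. Another question is which further ambiguity sets admit sampled backups. In particular, we do not construct one for the Euclidean set of [1] with all of its coupled validity constraints.

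## Appendix A: Rationale of the Model and the Threshold

### A.1 Details of Example 2

The first perturbation moves the distribution by at most $R_\phi\Lambda$ in $\ell_1$, and the second by at most $R_\mu$.

With probability $1/2$, draw $s'$ from the nominal simulator and put $\psi=(1,0)$. Otherwise draw $(m,s')$ from the factor sampler and put $\psi=(0,m/\Lambda)$. Define $M^\eta(c)=\langle(2,2\Lambda\eta),M(c)\rangle$, so that $M_V^\eta(c)=p_\eta(V\wedge c)$.

For fixed $\eta$, the available distributions are $(1-R_\mu)p_\eta+R_\mu p'$, where $p'$ is any distribution with $p'\le2p_\eta$. Linear programming duality gives $\min_{p'}p'V=\max_{c\in[0,H]}(2p_\eta(V\wedge c)-c)$. Thus we may take
$$F(M)=\inf_\eta\Big\{r(\eta)+(1-R_\mu)M^\eta(H)+R_\mu\sup_{c\in[0,H]}\big(2M^\eta(c)-c\big)\Big\}.$$
Its Lipschitz constant is at most $2(1+R_\mu)\sqrt{1+R_\phi^2\Lambda^2}\le6$.

### A.2 Proof of Theorem 1

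**Construction.** Step 1 has a single state $s_1$. Each of the steps $2,\dots,k$ has $S$ states, where $S$ is large and even. Later steps have two absorbing states $s_+$ and $s_-$. The reward is one at $s_+$ and zero elsewhere.

Label $s_1$ and $s_+$ *good* and $s_-$ *bad*. At each intermediate step, label a uniformly random half of the states good and the rest bad. Give every state an independent uniform action, its *key*.

At a step $h\le k$, playing the key at a good state leads to a good state with probability $(1+\zeta)/2$. Every other state-action pair does so with probability $(1-\zeta)/2$. Given its label, the next state is uniform.

These transitions have features $(\frac{1\pm\zeta}2,\frac{1\mp\zeta}2)$, and their factors are the uniform laws on the two classes. The nominal model has features $(\frac12,\frac12)$ and both factors uniform on the next layer. The $\ell_1$ distance is $\zeta$. After step $k$, both models use indicator features for $s_\pm$.

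The value gap between good and bad states is $H-k$ at step $k+1$, and it is multiplied by $\zeta$ at each earlier step. Missing the key at $s_1$ therefore costs $(H-k)\zeta^k\ge H\zeta^k/2$.

**Indistinguishability.** Fix a budget of $q\le A^k/8$ queries. As $S\to\infty$, collisions and the effect of sampling labels without replacement vanish. So the interaction is within $o(1)$ in total variation of the following process, uniformly over planners.

- Each intermediate state returned by a query has a uniformly random unused name.
- With probability $1-\zeta$ the query *refreshes*, and the returned label is a fair coin. Otherwise the label is good exactly when the parent is good and its key was played.
- A new intermediate state named by the planner receives a fair label.

Couple this process with a *null run* that uses the same randomness but labels $s_1$ bad. Labels can differ only along chains of queries from $s_1$ that never refresh and always play the key. Labels affect the transcript only through queries at step $k$. The transcripts therefore agree unless the null run contains such a chain of length $k$.

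In the null run, every state joined to $s_1$ by a chain without refreshes is bad, so its key has no effect. Given the transcript and the refresh coins, these keys are independent and uniform. Each query thus completes a correct chain with probability at most $A^{-k}$. Also, the first action matches the key of $s_1$ with probability $1/A$.

In the true process, the first action is therefore correct with probability at most $1/A+qA^{-k}+o(1)\le3/4$ for large $S$. The expected loss over the random instance is at least $H\zeta^k/8$, so some instance attains it. ∎

## Appendix B: Analysis of L²C

### B.1 Proof of Lemma 2

Let $C_j$ be the largest number of calls in the recursion tree of any $X_h^j(s)$. Then $C_0=1$ and
$$C_j\le1+A\sum_{l=1}^{j-1}n^l(C_{j-l}+C_{j-l-1}).$$
Induction gives $C_j\le(4An)^j$, because $2A\sum_{l\ge1}(4A)^{-l}\le2/3$.

Since $\zeta\ge1/\Gamma$ and $\theta-\zeta\ge\theta(1-\zeta)/2$, each of $1/\theta$, $1/\lambda$ and $4An$ is at most $\Gamma^{O(1)}$. Hence
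$$C_k\le4An\,(H^2/\alpha)^{\log(4An)/\log(1/\theta)}\le\Gamma^{O(1)}(H/\alpha)^{O(\kappa)} .$$
Passing each argument of $F$ as its list of samples, the number of operations is $O(AC_k)$. ∎

### B.2 A Uniform Deviation Bound

**Lemma 6.** Let $(\psi_l,Z_l,Z_l')$, $l\in[q]$, be i.i.d. with $\|\psi_l\|\le1$ and $Z_l,Z_l'\in[0,H]$. Let $\widehat D(c)=\frac1q\sum_l\psi_l(Z_l\wedge c-Z_l'\wedge c)$. Then
$$\Big\|\sup_c\|\widehat D(c)-\mathbb E\widehat D(c)\|\Big\|_{L^2}\le\frac{4\|Z_1-Z_1'\|_{L^2}}{\sqrt q}.$$

*Proof.* Put $\chi_l=\psi_l(Z_l-Z_l')$, and draw $U_l$ uniformly between $Z_l$ and $Z_l'$, independently over $l$. The $l$-th summand is the expectation of $\chi_l\mathbf 1\{U_l\le c\}$ over $U_l$. By Jensen's inequality and symmetrization, the left side is at most
$$\frac2q\Big\|\sup_c\Big\|\sum_l\epsilon_l\chi_l\mathbf 1\{U_l\le c\}\Big\|\Big\|_{L^2},$$
where the $\epsilon_l$ are independent random signs.

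Condition on everything except the signs, and sort the indices by $U_l$. The inner sums are then partial sums of a martingale. Doob's inequality bounds the second moment of their largest norm by $4\sum_l\|\chi_l\|^2$. Taking expectations finishes the proof. ∎

### B.3 Proof of Lemma 3

We show by backward induction on $h$ that
$$\|v_h^j-v_h^{j-1}\|_\infty\le\delta_{j-1}\ \ (1\le j\le k),\qquad\sup_s\|X_h^j(s)-v_h^j(s)\|_{L^2}\le\lambda\delta_j\ \ (0\le j\le k).\tag{3}$$
This is trivial at step $H+1$, and the second bound is trivial for $j=0$. Assume (3) at step $h+1$. Fix $s$ and $j\ge1$, and suppress $(h,s)$ from the notation. Define the deterministic quantities
$$y^j(a)=F\Big(\sum_{i<j}\mathbb E\widehat D_{a,i}\Big)+\langle\phi(a),w_{h,j}\rangle,$$
$$q^j(a)=[\mathcal B_hv_{h+1}^{j-1}](a)+\langle\phi(a),\mu_h(v_{h+1}^k-v_{h+1}^{j-1})\rangle .$$

**Noise.** By (3) and $\lambda\le1/2$, we have $\|X_{h+1}^i(s')-X_{h+1}^{i-1}(s')\|_{L^2}\le2\delta_{i-1}$ for every $s'$. Lemma 6 gives
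$$\|Y^j(a)-y^j(a)\|_{L^2}\le8K\sum_{i=1}^{j-1}\frac{\delta_{i-1}}{n^{(j-i)/2}}\le8K\delta_j\sum_{l\ge1}(\theta^2\sqrt n)^{-l}\le\frac{\lambda\delta_j}{\sqrt A}.$$
Summing squares over actions yields $\|\max_a|Y^j(a)-y^j(a)|\|_{L^2}\le\lambda\delta_j$. So $X^j$ is within $\lambda\delta_j$ in $L^2$ of the constant $\operatorname{clip}\max_ay^j(a)$, and hence of its own mean. This is the second bound in (3).

**Bias.** The expectations telescope:
$$\sum_{i<j}\mathbb E\widehat D_{a,i}(c)=\mathbb E\big[\psi\,(X_{h+1}^{j-1}(s')\wedge c)\big].$$
By (3), this is within $\lambda\delta_{j-1}$ of $M_V(c)$ for $V=v_{h+1}^{j-1}$, uniformly in $c$. Assumption 2 and (2) give $|y^j(a)-q^j(a)|\le K\lambda\delta_{j-1}+\lambda\delta_k$. Adding the noise,
$$\mathbb E\max_a|Y^j(a)-q^j(a)|\le3K\lambda\delta_{j-1}=\tfrac12(\theta-\zeta)\delta_{j-1}.\tag{4}$$

**Contraction.** For $j\ge2$, Lemma 1 gives
$$|q^j(a)-q^{j-1}(a)|\le\zeta\|v_{h+1}^{j-1}-v_{h+1}^{j-2}\|_\infty\le\zeta\delta_{j-2}.$$
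Together with (4) at levels $j$ and $j-1$, this shows $|v_h^j(s)-v_h^{j-1}(s)|\le\theta\delta_{j-2}=\delta_{j-1}$. For $j=1$ the bound holds because $v_h^0=0$ and $v_h^1\in[0,H]$. This proves (3).

**Accuracy.** Lemma 1 also gives $|q^k(a)-[\mathcal B_hv^k_{h+1}](a)|\le\zeta\delta_{k-1}$. Let $\mathrm{err}_h=\sup_s\mathbb E\max_a|Y_h^k(s,a)-Q_h^*(s,a)|$, with $\mathrm{err}_{H+1}=0$. Then $\|v_h^k-V_h^*\|_\infty\le\mathrm{err}_h$. Since $\mathcal B_h$ is nonexpansive in the sup norm, (4) implies $\mathrm{err}_h\le\delta_k+\mathrm{err}_{h+1}$. Therefore $\mathrm{err}_h\le H^2\theta^k\le\alpha$. ∎

### B.4 Proof of Theorem 2

Suppose a policy $\pi$ acts greedily on fresh estimates $\widehat Q$ satisfying $\mathbb E\max_a|\widehat Q(a)-Q_h^*(s,a)|\le\omega$ at every $(h,s)$. Its action then has expected gap at most $2\omega$. Nonexpansiveness gives $\|V_h^*-V_h^\pi\|_\infty\le2\omega+\|V_{h+1}^*-V_{h+1}^\pi\|_\infty$, so
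$$\|V_1^*-V_1^\pi\|_\infty\le2H\omega.\tag{5}$$

Take $\alpha=\varepsilon/(4H)$ and $N=\lceil2H^2k\Lambda^2/(\varepsilon\lambda^2\theta^{2k})\rceil$. Given the later corrections, $w_{h,j}$ is unbiased for its target in (2), with mean squared error at most $\Lambda^2H^2/N$. By Chebyshev's inequality and a union bound over $(h,j)$, the array is admissible except with probability $\varepsilon/(2H)$.

If it is admissible, Lemma 3 and (5) bound the loss by $\varepsilon/2$. Otherwise the loss is at most $H$. The expected loss is thus at most $\varepsilon$. Preprocessing makes $2HkN$ calls to Algorithm 1, and $\theta^k\ge\theta\alpha/H^2$, so Lemma 2 gives the stated costs. ∎

## Appendix C: Unknown Factors

### C.1 Proof of Lemma 4

**A dominating measure.** At each step $i$, choose from the feature vectors a basis of their span with maximal volume. By Cramer's rule, every feature vector is a combination of this basis with coefficients in $[-1,1]$. Let $\bar\mu_i(s')$ be the sum of $|\langle\phi,\mu_i(s')\rangle|$ over the basis vectors $\phi$. Its mass is at most $d(1+\zeta)\le2d$, and
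$$P_i^b(\cdot|s,a)\le\bar\mu_i+E_i(\cdot|s,a,b),\qquad E_i(\cdot|s,a,b):=\big|P_i^b(\cdot|s,a)-\langle\phi_i(s,a),\mu_i(\cdot)\rangle\big| .$$

For a Markov rule $\pi$, let $E_i^\pi$ be the average of $E_i$ over $(a,b)\sim\pi$. Its rows have mass at most $\zeta$. The state laws satisfy $\rho_{i+1}\le\bar\mu_i+\rho_iE_i^\pi$. Unrolling this inequality gives
$$\rho_h\le\sum_{j=0}^{\ell-1}\bar\mu_{h-1-j}E^\pi_{h-j}\cdots E^\pi_{h-1}+\rho_{h-\ell}E^\pi_{h-\ell}\cdots E^\pi_{h-1}.$$
If $h-h_0<\ell$, stop the sum at $j=h-h_0$, read $\bar\mu_{h_0-1}$ as the starting distribution, and omit the remainder. The remainder has mass at most $\zeta^\ell\le\beta$.

In the sum, replace each $E_i^\pi$ by $\sum_{a,b}E_i(\cdot|\cdot,a,b)$, whose rows have mass at most $AB$. This produces a measure $\nu$ that does not depend on $\pi$ and has mass at most $2d(AB)^\ell$. For every rule, $(\rho_h-\nu)_+$ has mass at most $\beta$.

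**Counting.** Let $g_t=\rho^t\wedge\nu$, so that $\rho^tf_t\le g_tf_t+\beta$. Call $s$ *saturated* at time $t$ if $\sum_{\tau<t}g_\tau(s)\ge(L/\beta)\nu(s)$.

Saturated states contribute at most $(\beta/L)\sum_{\tau<t}\rho^\tau f_t\le\beta$ to $g_tf_t$. Before saturation, a state receives total weight at most $(1+L/\beta)\nu(s)$. Hence
$$\sum_t\rho^tf_t\le2\beta T+2d(AB)^\ell(1+L/\beta)\le3\beta T.\qquad∎$$

### C.2 Proof of Theorem 3

Set $\alpha=\varepsilon/(56H^3)$ and $p_0=\alpha/(AB)$. Let $W$ consist of all arrays with entries in a minimal $\lambda\delta_k$-net of the ball of radius $\sqrt dH$. Then $\log|W|\le Hkd\log(3\sqrt d/(\lambda\theta^k))$. Choosing entries backward in $h$ shows that $W$ contains an admissible array $w^*$.

We first estimate $\rho V_{h_0}^*$ for any distribution $\rho$ that we can sample. Put $L=\max\{1,\log(H|W|/p_0)\}$ and $T=T(\alpha,L)$.

**Initial estimates.** Let $J(w)$ be the average of $X^k_{h_0}(s;w)$ over $O(H^2\alpha^{-2}\log(|W|/p_0))$ independent draws of $s\sim\rho$ and its tree. The same trees serve all $w$. By Hoeffding's inequality, except with probability $p_0$,
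$$|J(w)-\rho v_{h_0}^k(\cdot;w)|\le\alpha\qquad\text{for all }w\in W.\tag{6}$$

**The test at $(h,s)$.** Let $\widehat v(w)$ be the average of $n_1$ fresh copies of $X_h^k(s;w)$. Let $\widehat q_{a,b}(w)$ be $r_h^b(s,a)$ plus the average of $X_{h+1}^k(s';w)$ over $n_1$ fresh draws $s'\sim P_h^b(\cdot|s,a)$. The test *rejects* $w$ if
$$\big|\widehat v(w)-\max_a\min_b\widehat q_{a,b}(w)\big|>4\alpha .$$

Take $n_1=\lceil ABH^2\alpha^{-2}\log(4THAB/p_0)\rceil$. Except with probability $p_0$, all averages for $w^*$ in $TH$ tests are within $\alpha$ of their means. By Lemma 3 and the Bellman equation, $w^*$ is then never rejected.

**The procedure.** Start with all of $W$ and run $T$ rounds.

1. Choose surviving arrays $w^+$ and $w^-$ that maximize and minimize $J$. Draw $s_{h_0}\sim\rho$.
2. For $h=h_0,\dots,H$, run the test at $(h,s_h)$. Choose $a_h\in\arg\max_a\min_b\widehat q_{a,b}(w^+)$ and $b_h\in\arg\min_b\widehat q_{a_h,b}(w^-)$. Draw a fresh $s_{h+1}\sim P_h^{b_h}(\cdot|s_h,a_h)$.
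3. Discard every array rejected during the round.

Return $J(w)$ for any survivor $w$. If no array survives, stop and return zero.

**Survivors are rarely rejected.** Given the past, round $t$ follows a Markov rule. Let $\rho_h^t$ be its state laws. Let $f_h^w(s)$ be the probability that a fresh test at $(h,s)$ rejects $w$, and let $I_\tau$ indicate that the step-$h$ test of round $\tau$ rejects $w$.

Since $(1-p)e^p\le1$, the products $\prod_{\tau\le t}(1-I_\tau)\exp(\rho_h^\tau f_h^w)$ form a nonnegative supermartingale. Apply Ville's inequality and a union bound over $(h,w)$. Except with probability $p_0$, every $w$ alive at the start of any round $t$ satisfies
$$\sum_{\tau<t}\rho_h^\tau f_h^w\le L\qquad\text{for all }h.\tag{7}$$

**Survivors agree.** Fix a round and condition on the past. Put $D_h=v_h^k(\cdot;w^+)-v_h^k(\cdot;w^-)$. The choice of $a_h$ and $b_h$ implies
$$\widehat v(w^+)-\widehat v(w^-)\le\widehat q_{a_h,b_h}(w^+)-\widehat q_{a_h,b_h}(w^-)+8\alpha+2H\,\mathbf 1\{w^+\text{ or }w^-\text{ is rejected}\}.$$
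Given $s_h$, the difference $\widehat q_{a,b}(w^+)-\widehat q_{a,b}(w^-)$ has mean $[P_h^bD_{h+1}](s_h,a)$ and variance at most $H^2/n_1$. Its expected largest deviation over $(a,b)$ is at most $H\sqrt{AB/n_1}\le\alpha$. Taking expectations and summing over $h$ gives
$$\rho D_{h_0}\le9H\alpha+2H\sum_h\rho_h^t\big(f_h^{w^+}+f_h^{w^-}\big).\tag{8}$$

Suppose (6) and (7) hold and $w^*$ survives. Average (8) over the rounds, and apply Lemma 4 with $\beta=\alpha$ to each step and each sign. The average of $J(w^+)-J(w^-)$ is at most
$$2\alpha+9H\alpha+12H^2\alpha\le23H^2\alpha .$$
The range of $J$ over the survivors never increases, so the final range obeys the same bound. Since $|J(w^*)-\rho V_{h_0}^*|\le2\alpha$, the output has error at most $25H^2\alpha$, except with probability $3p_0$.

**Acting.** At $(h,s)$, use this procedure to estimate $[P_h^bV_{h+1}^*](s,a)$ for every $(a,b)$. These values are zero when $h=H$. Add the rewards, minimize over $b$, and act greedily. The expected largest error is at most $25H^2\alpha+3ABp_0H\le28H^2\alpha$, so (5) bounds the loss by $\varepsilon$.

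Finally, $(AB)^\ell\le AB\,\alpha^{-\kappa}$, which gives $T\le\widetilde O(d^2)\Gamma^{O(1)}(H/\varepsilon)^{O(\kappa)}$. Each round samples $O(HABn_1)$ trees, and Lemma 2 gives the query bound. ∎

## Appendix D: Learning without a Simulator

### D.1 Proof of Lemma 5

For $c\in[-R,R]$, let $u_c=\mu_h\operatorname{sgn}(V-c)$. Define
$$Z(x)=\frac12\int_{-R}^R\operatorname{sgn}\langle\phi_h(x),u_c\rangle\,dc,\qquad\sigma(x)^2=\frac{\operatorname{Var}(V(s')\mid x)}{\gamma}.$$
Informally, $Z$ is the median of $V$ under the nominal model. The hypothesis gives $|\mathbb E[ZQ]|\le R\omega$.

If $c<Q(x)-\sigma(x)$, Chebyshev's inequality gives $\Pr(V(s')<c\mid x)<\gamma$. Then $[P_h\operatorname{sgn}(V-c)](x)>1-2\gamma=\zeta$, and Assumption 1 forces $\langle\phi_h(x),u_c\rangle>0$. In the same way, this inner product is negative if $c>Q(x)+\sigma(x)$.

Comparing with $Q=\frac12\int_{-R}^R\operatorname{sgn}(Q-c)\,dc$, we obtain $|Z-Q|\le\sigma$. Therefore
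$$\mathbb EQ^2\le2\,\mathbb E[ZQ]+\mathbb E(Q-Z)^2\le2R\omega+\frac{\mathbb EV(s')^2-\mathbb EQ^2}{\gamma}.$$
Rearranging proves the claim. ∎

### D.2 Proof of Theorem 4

This proof uses its own parameters. With $B=1$ in Lemma 4, set
$$R=5\sqrt dH^2,\quad\beta=\Big(\frac\varepsilon{8HR}\Big)^2,\quad T=T(\beta,1),\quad\alpha=\frac1{24T},$$
$$k=\Big\lceil\frac{\log(H/\alpha)}{\log(1/\zeta)}\Big\rceil,\qquad k'=\Big\lceil\frac{\log(2T)}{\log(1+\gamma)}\Big\rceil .$$
Let $W$ consist of the arrays with entries in a minimal $(1-\zeta)\alpha$-net inside the ball of radius $\sqrt dH$. A *candidate* is a pair $(\pi,w)\in\Pi\times W$.

**Representation.** Along a trajectory, write $r_i$ and $\phi_i$ for the reward and feature at step $i$. For a candidate, define $g_{H+1}=0$ and
$$g_h=\sum_{i=h}^{H\wedge(h+k-1)}\big(r_i+\langle\phi_i,w_{i,k-i+h}\rangle\big),\qquad\Delta_h=g_h-r_h-g_{h+1}.$$
Then $|\Delta_h|\le R$, and $\Delta_h$ depends only on steps $h,\dots,h+k$. With $J(\pi,w)=\mathbb E^\pi g_1$, telescoping gives
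$$J(\pi,w)-\rho V_1^\pi=\sum_h\mathbb E^\pi\Delta_h.\tag{9}$$

We have $\mathbb E^\pi[g_h\mid s_h,a_h]=G_h^k(s_h,a_h)$, where $G_h^0=G_{H+1}^j=0$ and
$$G_h^j=r_h+\langle\phi_h,w_{h,j}\rangle+P_h\big[G_{h+1}^{j-1}(\cdot,\pi_{h+1}(\cdot))\big].$$
For a given $\pi$, work backward in $h$ and let $w_{h,j}$ be a net point nearest to $\mu_h\big(V_{h+1}^\pi-G_{h+1}^{j-1}(\cdot,\pi_{h+1}(\cdot))\big)$. Assumption 1 gives
$$\|G_h^j-Q_h^\pi\|_\infty\le\zeta\|G_{h+1}^{j-1}-Q_{h+1}^\pi\|_\infty+(1-\zeta)\alpha .$$
By induction these errors are at most $H$, so every target lies in the ball. At level $k$ they are at most $\zeta^kH+\alpha\le2\alpha$. The resulting array $w^\pi$ therefore satisfies
$$|J(\pi,w^\pi)-\rho V_1^\pi|\le2\alpha,\qquad\big|\mathbb E^\pi[\Delta_h\mid s_h,a_h]\big|\le4\alpha.\tag{10}$$

**The algorithm.** Let $h^-=\max(1,h-k')$. For a roll-in policy $\pi'$ and a candidate $(\pi,w)$, consider the moments
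$$\mathbb E\big[\operatorname{sgn}\langle\phi_i,u\rangle\,\Delta_h\big],\qquad h\in[H],\quad h^-\le i\le h,\quad u\in\mathbb R^d,\tag{11}$$
where actions follow $\pi'$ before step $h^-$ and follow $\pi$ from that step on.

First estimate $J$ for all candidates. In round $t=1,\dots,T$, select the surviving candidate $(\pi^t,w^t)$ with the largest estimate of $J$. Estimate (11) for all candidates with $\pi'=\pi^t$, and discard those with an estimate exceeding $5\alpha$ in absolute value. Return $\pi^t$ for a uniformly random $t$, or any policy in $\Pi$ if no candidate survives.

**Sample size.** For each round and each $h$, collect episodes that follow $\pi^t$ before step $h^-$ and act uniformly from then on. Importance weighting over steps $h^-,\dots,H\wedge(h+k)$ gives unbiased estimates of (11), with weights at most $A^{k+k'+1}$. We estimate $J$ in the same way from uniform episodes.

Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$. By the standard uniform convergence bound for a VC class multiplied by a fixed bounded weight, batches of size
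$$O\Big(R^2A^{2(k+k'+1)}\alpha^{-2}\big(d+\log(|\Pi||W|HT/\varepsilon)\big)\Big)$$
make all estimates $\alpha$-accurate, except with probability $\varepsilon/(2H)$. There are $HT+1$ batches.

Put $y=\log(2A)/(1-\zeta)$. Since $\log(1/\zeta)\ge1-\zeta$, we have $T\le(dH/\varepsilon)^{O(y)}$ and $A^{k+k'+1}\le(HT)^{O(y)}$. This gives the stated number of episodes.

**Suboptimality.** Assume all estimates are accurate, and let $\pi^\star$ be the best policy in $\Pi$. By (10), the candidate $(\pi^\star,w^{\pi^\star})$ is never discarded. The selection rule, (9) and (10) imply
$$\rho V_1^{\pi^\star}-\rho V_1^{\pi^t}\le4\alpha+\sum_h\mathbb E^{\pi^t}\Delta_h^t,\tag{12}$$
where $\Delta_h^t$ belongs to the selected candidate. For every earlier roll-in $\pi^\tau$, that candidate's moments (11) are at most $6\alpha$ in absolute value. We claim that for every $h$,
$$\frac1T\sum_t\big|\mathbb E^{\pi^t}\Delta_h^t\big|\le R\sqrt{3\beta}.\tag{13}$$

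If $h^-=1$, the law in (11) is that of $\pi^t$ itself. Taking $u=0$ gives $|\mathbb E^{\pi^t}\Delta_h^t|\le6\alpha$ for $t\ge2$. The average is then at most $6\alpha+R/T\le R\sqrt{3\beta}$.

Otherwise $h-h^-=k'$. Fix $\tau<t$, and let $Q_i(s,a)=\mathbb E^{\pi^t}[\Delta_h^t\mid s_i=s,a_i=a]$ for $h^-\le i\le h$. Let $z_i=\mathbb EQ_i(s_i,a_i)^2$ under the law in (11) with roll-in $\pi^\tau$. For $i<h$, Lemma 5 with $V=Q_{i+1}(\cdot,\pi^t_{i+1}(\cdot))$ and $\omega=6\alpha$ gives
$$(1+\gamma)z_i\le z_{i+1}+12\gamma R\alpha .$$
Iterating from $z_h\le R^2$,
$$z_{h^-}\le R^2(1+\gamma)^{-k'}+12R\alpha\le R^2/T.$$

Define $f_t(s)=Q_{h^-}(s,\pi_{h^-}^t(s))^2/R^2$, which does not depend on $\tau$. Let $\rho^\tau$ be the law of $s_{h^-}$ under $\pi^\tau$. The last display shows that $\sum_{\tau<t}\rho^\tau f_t\le1$, so Lemma 4 gives $\frac1T\sum_t\rho^tf_t\le3\beta$. Since $|\mathbb E^{\pi^t}\Delta_h^t|\le R\sqrt{\rho^tf_t}$, Jensen's inequality proves (13).

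By (12) and (13), the average suboptimality is at most $4\alpha+HR\sqrt{3\beta}\le\varepsilon/2$. The failure event contributes at most another $\varepsilon/2$. ∎
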